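# Optimal Feedback for Stochastic Linear-Convex Control Problems with Degenerate Controlled Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a finite-horizon control problem for a linear stochastic differential equation with bounded deterministic coefficients and a closed convex control set. The diffusion may be degenerate and may depend on the control. The running and terminal costs have Lipschitz gradients. The cost functional is assumed to become jointly convex in the initial state $x$ and the control after a multiple of $|x|^2$ is added, so indefinite weights are allowed.

If the control set is bounded, or the cost is uniformly convex in the control, we construct one Borel state feedback with the following property. From every initial pair the closed-loop system has a strong solution, and all of its solutions, on any filtered probability space, are optimal. Pathwise uniqueness follows if the optimal state is unique on each such space, in particular in the uniformly convex case. With neither boundedness nor uniform convexity, open-loop solvability is still equivalent to the existence of one feedback that represents an optimal control for every initial pair.

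Convexity cannot be dropped. We give a smooth problem that is open-loop solvable everywhere, although for an open set of initial pairs no optimal control adapted to the Brownian motion is a state feedback.

**Keywords.** stochastic linear-convex control, control constraint, degenerate diffusion, open-loop solvability, closed-loop solvability, pathwise uniqueness.

**AMS subject classifications.** 93E20, 49N35, 49N10, 60H10.

## 1 Introduction

By a *basis* we mean a filtered probability space $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ that satisfies the usual conditions and carries a $d$-dimensional $\mathbb F$-Brownian motion $W$. The canonical Wiener space with its augmented natural filtration is the *Wiener basis*. For an initial pair $(t,x)\in[0,T)\times\mathbb R^n$, consider the state equation

$$
\begin{cases}dX(s)=[A(s)X(s)+B(s)u(s)+b(s)]\,ds+[C(s)X(s)+D(s)u(s)+\sigma(s)]\,dW(s),\\ X(t)=x,\end{cases}\tag{1.1}
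$$

where $C(s)$ and $D(s)$ are linear maps into $\mathbb R^{n\times d}$. The control lies in the set $\mathcal U[t,T]$ of progressively measurable processes with values in a closed convex set $U\subseteq\mathbb R^m$ and with $\|u\|^2=\mathbb E\int_t^T|u|^2ds<\infty$. Its cost is

$$
J(t,x;u)=\mathbb E\Big[g(X(T))+\int_t^Tf(s,X(s),u(s))\,ds\Big].
$$

**Problem (SC).** Given $(t,x)$, minimize $J(t,x;\cdot)$ over $\mathcal U[t,T]$ on the Wiener basis.

The infimum is denoted by $V(t,x)$, with $V(T,\cdot)=g$. A minimizer is an *open-loop optimal control*. The problem is *open-loop solvable* if every initial pair has one. In practice one wants a single rule $u=\varphi(s,X)$ that serves all initial pairs, and this leads to the closed-loop system

$$
dX=[AX+B\varphi(s,X)+b]\,ds+[CX+D\varphi(s,X)+\sigma]\,dW,\qquad X(t)=x.\tag{1.2}
$$

For unconstrained linear-quadratic (LQ) problems, Sun–Yong [17] and Sun–Li–Yong [16] showed that an optimal feedback with a square-integrable gain may fail to exist even when the problem is open-loop solvable. Sun, Wang and Yong [19] then asked whether open-loop solvability alone yields some feedback representation. They selected an optimal control by adding $\varepsilon\|u\|^2$ to the cost, and they allowed singular gains. The first version of [19] asks for gains that are locally square-integrable on $[t,T)$. This cannot always be arranged, as $dX=\mathbf 1_{[0,1/2]}u\,ds$ with cost $\mathbb E|X(1)|^2$ shows. A later version admits measurable gains and requires the existence of a solution of the closed-loop system.

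With a constraint or a nonquadratic cost, there is in general no Riccati equation. A notable exception is the case of a scalar state and a cone constraint, solved by Hu–Zhou [13]. Three other methods are available.

- Dynamic programming gives optimal feedbacks for nondegenerate diffusions; see Krylov [14] and, for measurable coefficients, de Feo [5]. For degenerate problems, the work closest to ours is that of de Feo–Święch–Wessels [6]. In Hilbert spaces, they prove $C^{1,1}$ regularity of the value function and construct optimal feedbacks when the diffusion does not depend on the control.
- Viscosity verification theorems [11], [20, Chapter 5] allow degenerate controlled diffusion. They presuppose suitable second-order superdifferentials along the trajectory being tested.
- Markov selection and occupation measure methods [8, 12, 15] produce an optimal weak solution. To obtain an ordinary feedback they assume convexity in terms of the drift, the covariance and the running cost. This generally fails for (1.1), whose covariance is quadratic in $u$. They do not address the other solutions of the closed-loop system.

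The last point matters even in trivial cases.

**Example 1.1.** Let $dX=u\,dW$, $U=[0,1]$ and $J=\mathbb E\int_t^T(u-1)^2ds$. The feedback $\varphi(s,x)=\mathbf 1_{\{x\ne0\}}$ reproduces the optimal control $u\equiv1$ from every initial pair. Nevertheless $X\equiv0$ also solves (1.2) from the origin, and it has the largest possible cost.

In this example one simply passes to the continuous version of $\varphi$. In general there is none. The Hamilton–Jacobi–Bellman equation expresses the feedback through second derivatives of $V$, which exist only almost everywhere, while a degenerate state process can remain in a null set. We are led to the following question.

*Can a feedback be defined at every point so that, from every initial pair, system (1.2) has a strong solution and has only optimal solutions?*

We assume bounded deterministic coefficients, costs with Lipschitz gradients, and a convexity condition on $J$; see (A1)–(A3) below. Our results are these.

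1. **The answer is yes if $U$ is bounded or $J$ is uniformly convex in the control** (Theorem 5.1, the main result). If the optimal state is unique on every basis, then (1.2) is pathwise unique, although its diffusion coefficient may be degenerate and is only known to be Borel. No rank condition is imposed on $C$, $D$ or $\sigma$. This applies to constrained indefinite LQ problems in any dimension (Corollary 5.5).
2. With neither of these two extra conditions, open-loop solvability is equivalent to the existence of a Borel feedback representing an optimal control for every initial pair (Theorem 3.1). This is a nonlinear counterpart of the equivalence in [19].
3. Without convexity, an open-loop solvable problem can have no feedback representation at all on an open set of initial pairs. This happens with constant coefficients, a compact $U$ and a smooth cost (Theorem 6.1).

Two ideas are taken from [19]: selecting an optimal control by perturbation, and recovering the feedback from *means* of the selected controls. We average the selected control issued from $(s,x)$ over $[s,s+h]$ and let $\varphi(s,x)$ be a cluster point as $h\to0$. The cluster point is chosen so that each of its neighborhoods is visited on a set of scales of positive upper logarithmic density. The main new tool is Proposition 4.1. Along any square-integrable Itô process, a Lipschitz map is nearly affine in the directions of the noise, except on a set of scales of density zero. Some scales therefore have both properties, and at those scales convexity shows that the control $\varphi(s,x)$ loses nothing to first order.

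Section 2 fixes the assumptions, and Section 3 constructs the feedback. Section 4 proves the proposition on Lipschitz maps, which is used in Section 5 to obtain the main theorem. Section 6 contains the nonconvex example.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the norm of $L^2(\Omega)$, and $\mathbb E_s=\mathbb E[\,\cdot\mid\mathcal F_s]$. The norm $\|u\|$ is taken over the interval on which $u$ is defined. Unless stated otherwise, $K$ is a varying constant that depends only on the data. A point $a_0\in U$ is fixed throughout.

**(A1)** The functions $A,B,C,D,b,\sigma$ are deterministic, bounded and Borel. The set $U$ is nonempty, closed and convex.

**(A2)** The function $f:[0,T]\times\mathbb R^n\times\mathbb R^m\to\mathbb R$ is Borel. The functions $f(s,\cdot,\cdot)$ and $g$ have Lipschitz gradients, uniformly in $s$. Both $f(s,0,0)$ and $\nabla_{(x,u)}f(s,0,0)$ are bounded.

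**(A3)** There are $K_0\ge0$ and $\delta\ge0$ such that, on every basis and for every $t$, the map

$$
(x,u)\mapsto J(t,x;u)+K_0|x|^2-\delta\|u\|^2
$$

is convex on $\mathbb R^n\times\mathcal U[t,T]$.

**(A4)** Either $U$ is bounded, or (A3) holds with $\delta>0$.

Condition (A3) holds with $K_0=\delta=0$ if $f(s,\cdot,\cdot)$ and $g$ are convex. It also allows indefinite weights. We use it only on the Wiener basis, except in the proof of pathwise uniqueness.

**Definition 2.1.** A *strategy* is a Borel map $\varphi:[0,T)\times\mathbb R^n\to U$. A *solution* of (1.2) is a continuous adapted process satisfying it, and its *outcome* is $\varphi(\cdot,X(\cdot))$.

(i) A strategy is *weak closed-loop optimal* if, for every $(t,x)$, system (1.2) has a solution on the Wiener basis whose outcome is an open-loop optimal control.

(ii) It is *closed-loop optimal* if, in addition, for every $(t,x)$ and on every basis, the outcome of each solution of (1.2) belongs to $\mathcal U[t,T]$ and minimizes $J(t,x;\cdot)$ there.

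The word "weak" follows [19]. The solution in (i) is strong in the probabilistic sense.

The next lemma lists standard consequences of the Burkholder–Davis–Gundy and Gronwall inequalities and of the fact that the state is affine in $(x,u)$; see [20, Chapter 1].

**Lemma 2.2.** *Let (A1)–(A2) hold. The following is true on any basis.*

*(i) As a function of $x$ and of an $\mathbb R^m$-valued square-integrable control, $J(t,\cdot\,;\cdot)$ has a $K$-Lipschitz gradient. Its value and gradient at $(0,0)$ are bounded by $K$. For fixed $u\in\mathcal U[0,T]$, the cost $J(t,x;u)$ is continuous in $(t,x)$.*

*(ii) Let $x$ and $a$ be square-integrable and $\mathcal F_s$-measurable, and put $\kappa=1+|x|+|a|$. Let $X^a$ and $X^a+\chi$ be the states issued from $(s,x)$ under the constant control $a$ and under the control $a+v$, respectively. Then*

$$
\mathbb E_s\sup_{[s,s+h]}|X^a-x|^2\le K\kappa^2h,\qquad |\mathbb E_sX^a(s+h)-x|\le K\kappa h,\tag{2.1}
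$$

$$
\mathbb E_s\sup_{[s,s+h]}|\chi|^2+h^{-1}|\mathbb E_s\chi(s+h)|^2\le K\,\mathbb E_s\!\int_s^{s+h}|v|^2dr.\tag{2.2}
$$

We also need the usual flow property; compare [20, Chapter 4]. On the Wiener basis, let $\mathcal U^0[s,T]$ consist of the controls that depend only on the increments of $W$ after time $s$. Given $u\in\mathcal U[t,T]$ and $s\in[t,T)$, freezing the path up to time $s$ produces a square-integrable $\mathcal F_s$-measurable random element $[u]_s$ of $\mathcal U^0[s,T]$. Conversely, each such random element defines a control on $[s,T]$. Independence of increments gives

$$
J(t,x;u)=\mathbb E\Big[\int_t^sf(r,X,u)\,dr+J(s,X(s);[u]_s)\Big],\qquad
\|u\|^2=\mathbb E\Big[\int_t^s|u|^2dr+\|[u]_s\|^2\Big].\tag{2.3}
$$

## 3 An Averaging Approach to Weak Closed-Loop Solvability

In this section we work on the Wiener basis.

**Theorem 3.1.** *Let (A1)–(A3) hold. Problem (SC) is open-loop solvable if and only if it has a weak closed-loop optimal strategy. In that case the map $\varphi^*$ constructed below is such a strategy.*

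The "if" part is immediate, so assume open-loop solvability. The optimal controls for $(t,x)$ form a nonempty closed convex set. Let $\bar u^{t,x}$ be its element of least norm, and let $\bar X^{t,x}$ be the corresponding state.

**Lemma 3.2.** *The control $\bar u^{t,x}$ belongs to $\mathcal U^0[t,T]$. Extended by zero to $[0,t)$, it is a Borel function of $(t,x)$ with values in $L^2([0,T]\times\Omega;\mathbb R^m)$. For each $s\in[t,T)$,*

$$
[\bar u^{t,x}]_s=\bar u^{s,\bar X^{t,x}(s)}\quad\text{a.s.}\tag{3.1}
$$

*Proof.* By (2.3) with $s=t$, almost every value of $[\bar u^{t,x}]_t$ is optimal for $(t,x)$, and so has norm at least $\|\bar u^{t,x}\|$. The second identity in (2.3) forces equality. Almost every value therefore equals $\bar u^{t,x}$, which proves the first claim.

For measurability we follow [19, Theorem 3.1]. Let $u_\varepsilon$ be the minimizer of $J_\varepsilon=J(t,x;\cdot)+\varepsilon\|\cdot\|^2$. Comparison with $\bar u^{t,x}$ gives

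$$
\|u_\varepsilon\|\le\|\bar u^{t,x}\|,\qquad J(t,x;u_\varepsilon)\le V(t,x)+\varepsilon\|\bar u^{t,x}\|^2 .
$$

By weak lower semicontinuity, every weak cluster point as $\varepsilon\to0$ equals $\bar u^{t,x}$. The norm bound makes the convergence strong.

Fix a dense sequence in $\mathcal U[0,T]$. By Lemma 2.2(i), $\inf J_\varepsilon$ is Borel in $(t,x)$. So is the first member of the sequence whose restriction to $[t,T]$ minimizes $J_\varepsilon$ to within $1/k$. By uniform convexity of $J_\varepsilon$, these restrictions converge to $u_\varepsilon$ as $k\to\infty$. Hence $u_\varepsilon$, and then $\bar u^{t,x}$, is Borel in $(t,x)$.

Finally, put $\xi=\bar X^{t,x}(s)$. On the event $\{\|\bar u^{s,\xi}\|\le k\}$, replace $[\bar u^{t,x}]_s$ by $\bar u^{s,\xi}$. The new control is admissible. By (2.3), its cost would be smaller than $V(t,x)$ unless $[\bar u^{t,x}]_s$ were optimal for $(s,\xi)$ almost surely on that event. Thus the new control is optimal and its norm is at most $\|\bar u^{t,x}\|$, so it equals $\bar u^{t,x}$. Letting $k\to\infty$ proves (3.1). ∎

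For $0<h\le T-s$, define

$$
\mu(s,x,h)=\frac1h\,\mathbb E\int_s^{s+h}\bar u^{s,x}(r)\,dr\in U .
$$

This function is Borel, and it is continuous in $h$. The *upper logarithmic density* of a Borel set $E\subseteq(0,\infty)$ is

$$
\overline{\operatorname{dens}}\,E=\limsup_{\eta\to0}\frac1{\log(1/\eta)}\int_\eta^1\mathbf 1_E(h)\,\frac{dh}h .
$$

It is finitely subadditive and vanishes on sets bounded away from $0$.

Enumerate the closed dyadic cubes of $\mathbb R^m$. Call a cube $Q$ *frequent at* $(s,x)$ if $\overline{\operatorname{dens}}\{h:\mu(s,x,h)\in Q\}>0$. This is a Borel condition on $(s,x)$, and each frequent cube has a frequent child.

If no unit cube is frequent, set $\varphi^*(s,x)=a_0$. Otherwise take the first frequent unit cube, then its first frequent child, and so on. Let $\varphi^*(s,x)$ be the common point of these cubes. Each of them meets the closed set $U$, so $\varphi^*$ is a strategy.

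Whenever $\mu(s,x,h)$ stays bounded as $h\to0$, some unit cube is frequent, and hence

$$
\overline{\operatorname{dens}}\{h:|\mu(s,x,h)-\varphi^*(s,x)|<\varepsilon\}>0\qquad\text{for all }\varepsilon>0.\tag{3.2}
$$

In particular, $\varphi^*(s,x)=\lim_{h\to0}\mu(s,x,h)$ when this limit exists.

*Proof of Theorem 3.1.* We use conditional differentiation in the manner of Airault–Föllmer [1]. Fix $(t,x)$ and omit it from the notation. By (3.1),

$$
\mu(s,\bar X(s),h)=\mathbb E_s\Big[\frac1h\int_s^{s+h}\bar u\,dr\Big].
$$

Continuity in $h$ then gives

$$
\sup_{h\le\eta}|\mu(s,\bar X(s),h)-\bar u(s)|\le\mathbb E_s\Big[\sup_{h\le\eta}\Big|\frac1h\int_s^{s+h}\bar u\,dr-\bar u(s)\Big|\Big].
$$

For almost every $s$, the supremum on the right is integrable by the Hardy–Littlewood maximal inequality. It decreases to zero almost surely as $\eta\to0$, by Lebesgue's differentiation theorem. Thus $\bar u(s)=\varphi^*(s,\bar X(s))$ almost everywhere, and $\bar X$ solves (1.2). ∎

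## 4 Lipschitz Maps along Itô Processes

This section does not involve the control problem. Let $F:\mathbb R\times\mathbb R^n\to\mathbb R^n$ be Borel and $L$-Lipschitz in its second variable. No continuity in the first variable is required.

Let $\zeta$ be a standard Gaussian vector in $\mathbb R^d$. For $\Sigma\in\mathbb R^{n\times d}$ and $h>0$, set

$$
\beta(r,x,\Sigma,h)=\frac1{\sqrt h}\min_{p\in\mathbb R^n,\ Z\in\mathbb R^{n\times d}}\big\|F(r,x+\sqrt h\,\Sigma\zeta)-p-Z\zeta\big\|_2 .\tag{4.1}
$$

This Borel function measures the distance of $F(r,\cdot)$ from affine maps, near $x$, at scale $\sqrt h$, and in the directions of $\Sigma$. The distance to a subspace is $1$-Lipschitz, so

$$
0\le\beta\le L|\Sigma|,\qquad|\beta(r,x,\Sigma,h)-\beta(r,x',\Sigma',h)|\le L\Big(\frac{|x-x'|}{\sqrt h}+|\Sigma-\Sigma'|\Big).\tag{4.2}
$$

For the same reason, $\sqrt h\,\beta$ is $L|\Sigma|$-Lipschitz in $\sqrt h$. Hence $\beta$ is locally Lipschitz in $h$, with

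$$
|\partial_h\beta|\le L|\Sigma|/h.\tag{4.3}
$$

**Proposition 4.1.** *On any basis, let $dX=\alpha\,ds+\gamma\,dW$ on $[t,T]$, where $\alpha$ and $\gamma$ are progressively measurable and $\mathbb E\int_t^T(|\alpha|^2+|\gamma|^2)ds<\infty$. Then, for almost every $(s,\omega)$,*

$$
\lim_{\eta\to0}\frac1{\log(1/\eta)}\int_\eta^1\beta(s+h,X(s),\gamma(s),h)\,\frac{dh}h=0 .
$$

The occupation measure of $X$ may be singular, so Rademacher's theorem does not apply. We use instead a Gaussian analogue of Dorronsoro's square function estimate [7].

**Lemma 4.2.** *For all $r,x,\Sigma$ and $\tau>0$,*

$$
\int_0^\tau\mathbb E\,\beta(r,x+\Sigma W(\tau-h),\Sigma,h)^2\,\frac{dh}h\le L^2|\Sigma|^2 .
$$

*Proof.* The map $G(w)=F(r,x+\Sigma w)$ is Lipschitz on $\mathbb R^d$, and $|\nabla G|\le L|\Sigma|$ almost everywhere. The Clark–Ocone formula gives

$$
G(W(\tau))=\mathbb E\,G(W(\tau))+\int_0^\tau Z\,dW,\qquad Z(\theta)=\mathbb E_\theta\nabla G(W(\tau)).
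$$

Put $q(h)=\mathbb E|Z(\tau-h)|^2$ and $\bar q(h)=h^{-1}\int_0^hq$.

Conditionally on $\mathcal F_{\tau-h}$, approximate $G(W(\tau))$ by

$$
\mathbb E_{\tau-h}G(W(\tau))+Z(\tau-h)\,(W(\tau)-W(\tau-h)).
$$

Since $Z$ is a martingale, we obtain, for almost every $h$,

$$
\mathbb E\,\beta(r,x+\Sigma W(\tau-h),\Sigma,h)^2\le\frac1h\int_{\tau-h}^\tau\mathbb E|Z(\theta)-Z(\tau-h)|^2d\theta=\bar q(h)-q(h)=-h\bar q'(h).
$$

Integrate against $dh/h$ and use $0\le\bar q\le L^2|\Sigma|^2$. ∎

*Proof of Proposition 4.1.* Give $(t,T]\times\Omega$ the normalized product measure, with expectation $\hat{\mathbb E}$. Fix a matrix $\Sigma$ and an integer $N\ge2$. In this proof $K$ may depend on $L$, $\Sigma$, $N$ and $X$.

Divide $(t,T]$ into left-open intervals of length $h_j=(T-t)N^{-j}$. Let $s_j$ be the left endpoint of the interval containing $s$. Let $\mathcal G_j$ be generated by the sets $I\times\Lambda$, where $I$ is one of these intervals and $\Lambda\in\mathcal F_{\inf I}$. The $\sigma$-fields $\mathcal G_j$ increase to the predictable $\sigma$-field. After a change on a null set, $\alpha$ and $\gamma$ are predictable. Define

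$$
\Psi_j(s,x)=\frac1{\log N}\int_{h_{j+1}}^{h_j}\beta(s+h,x,\Sigma,h)\,\frac{dh}h,\qquad\xi_j=\Psi_j(s,X(s)).
$$

*Step 1: Almost everywhere,*

$$
\limsup_{j\to\infty}\hat{\mathbb E}[\xi_j\mid\mathcal G_j]\le L|\Sigma|\sqrt{2/\log N}+L\sqrt N\,|\gamma-\Sigma|.\tag{4.4}
$$

On an interval $I=(c,c+h_j]$ of the $j$th partition, the conditional expectation equals $h_j^{-1}\int_I\mathbb E_c\Psi_j(s,X(s))\,ds$. Replace $X(s)$ by

$$
\tilde X(s)=X(c)+\Sigma(W(s)-W(c)).
$$

By (4.2) and Itô's isometry, the resulting error is at most

$$
L\sqrt N\Big(\hat{\mathbb E}\big[|\gamma-\Sigma|^2\mid\mathcal G_j\big]^{1/2}+\sqrt{h_j}\,\hat{\mathbb E}\big[|\alpha|\mid\mathcal G_j\big]\Big).
$$

By martingale convergence, this tends to $L\sqrt N|\gamma-\Sigma|$ almost everywhere.

For the term containing $\tilde X$, apply the Cauchy–Schwarz inequality, substitute $r=s+h$, and enlarge the domain of integration. By Lemma 4.2, the square of that term is at most

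$$
\frac1{h_j\log N}\int_c^{c+2h_j}\int_0^{r-c}\mathbb E_c\,\beta(r,\tilde X(r-h),\Sigma,h)^2\,\frac{dh}h\,dr\le\frac{2L^2|\Sigma|^2}{\log N}.
$$

This proves (4.4).

*Step 2: The variables $Y_j=\xi_j-\hat{\mathbb E}[\xi_j\mid\mathcal G_j]$ obey the strong law of large numbers.*

Write the integral defining $\Psi_j$ in the variable $r=s+h$. Then (4.2) and (4.3) give

$$
|\Psi_j(s,x)-\Psi_j(s',x')|\le K\Big(\frac{|s-s'|}{h_j}+\frac{|x-x'|}{\sqrt{h_j}}\Big).
$$

Also $\hat{\mathbb E}|X(s)-X(s_k)|^2\le Kh_k$. Therefore, for $k>j$,

$$
\hat{\mathbb E}\,|\xi_j-\Psi_j(s_k,X(s_k))|\le KN^{-(k-j)/2}.
$$

The variable $\Psi_j(s_k,X(s_k))-\hat{\mathbb E}[\xi_j\mid\mathcal G_j]$ is $\mathcal G_k$-measurable, so it is orthogonal to $Y_k$. Since $|Y_k|\le L|\Sigma|$, it follows that

$$
|\hat{\mathbb E}[Y_jY_k]|\le KN^{-(k-j)/2}.
$$

Thus $k^{-1}\sum_{j<k}Y_j$ has second moment at most $K/k$. By the Borel–Cantelli lemma it tends to zero almost everywhere along the squares. As the $Y_j$ are uniformly bounded, the whole sequence tends to zero.

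*Step 3: Conclusion.* We have

$$
\frac1k\sum_{j<k}\xi_j=\frac1{\log(h_0/h_k)}\int_{h_k}^{h_0}\beta(s+h,X(s),\Sigma,h)\,\frac{dh}h .
$$

Steps 1 and 2, together with (4.2), now show that almost everywhere

$$
\limsup_{\eta\to0}\frac1{\log(1/\eta)}\int_\eta^1\beta(s+h,X(s),\gamma(s),h)\,\frac{dh}h\le L|\Sigma|\sqrt{\frac2{\log N}}+L(\sqrt N+1)|\gamma(s)-\Sigma| .
$$

Outside one null set, this holds for all $N$ and all rational $\Sigma$. Let $\Sigma\to\gamma(s,\omega)$, and then let $N\to\infty$. ∎

## 5 Closed-Loop Solvability

Here is the main result.

**Theorem 5.1.** *Let (A1)–(A4) hold. Then Problem (SC) is open-loop solvable, and the strategy $\varphi^*$ of Section 3 has the following properties.*

*(i) It satisfies $|\varphi^*(s,x)|\le K(1+|x|)$.*

*(ii) It is closed-loop optimal. For every $(t,x)$, system (1.2) has a strong solution. The outcome of every solution, on every basis, has cost $V(t,x)$, and no control on any basis costs less.*

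*(iii) If the optimal state process for $(t,x)$ is unique on each basis, then pathwise uniqueness holds for (1.2) from $(t,x)$. This is the case for all $(t,x)$ if $\delta>0$. It is also the case if $g$ is convex and, for some $\varepsilon>0$, the function $f(s,x,u)-\varepsilon|x|^2$ is convex in $(x,u)$ for every $s$.*

The proof rests on three lemmas. All of them assume (A1)–(A4), with (A3) needed only on the Wiener basis. The first uses the familiar combination of semiconcavity and semiconvexity, as in [6].

**Lemma 5.2.** *Problem (SC) is open-loop solvable. The function $V(t,\cdot)$ has a $K$-Lipschitz gradient, and*

$$
\|\bar u^{t,x}\|+|\nabla V(t,x)|\le K(1+|x|),\qquad|V(t,x)|\le K(1+|x|^2).
$$

*Proof.* The functional $J(t,x;\cdot)$ is continuous and convex on a closed convex set. Either this set is bounded or the functional is uniformly convex, so a minimizer exists.

The bound on $\bar u^{t,x}$ is clear if $U$ is bounded. If $\delta>0$, optimality and convexity give

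$$
\delta\|\bar u^{t,x}-a_0\|^2\le-\langle\nabla_uJ(t,x;a_0),\bar u^{t,x}-a_0\rangle,
$$

and the bound follows from Lemma 2.2(i). That lemma then also bounds $V$.

For large $K$, the function $V(t,x)-K|x|^2$ is an infimum of concave functions. By (A3) and partial minimization, $V(t,x)+K_0|x|^2$ is convex. A function with both properties has a Lipschitz gradient, with a constant depending only on $K$ and $K_0$; see [3, Corollary 3.3.8]. The bound on $V$ over the unit ball now bounds $\nabla V(t,0)$. ∎

Fix $(s,x)$ and $0<h\le T-s$. For a control $w$ on $[s,s+h]$ on the Wiener basis, let $X^w$ be its state issued from $(s,x)$, and put

$$
\Phi(w)=\mathbb E\Big[\int_s^{s+h}f(r,X^w,w)\,dr+V(s+h,X^w(s+h))\Big].
$$

The loss per unit time caused by holding a constant control $a\in U$ is

$$
\Delta(s,x,a,h)=\frac{\Phi(a)-V(s,x)}h .
$$

From now on $\beta$ is given by (4.1) with $F=\nabla V$, extended by zero to times outside $[0,T]$.

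Call $s<T$ *regular* if it is a Lebesgue point of $B,C,D,\sigma$ and of $f_u(\cdot,x,a)$ for all $(x,a)$. By (A2) it is enough to test rational $(x,a)$, so almost every time is regular. These functions are bounded, so a regular time is also a Lebesgue point in mean square.

**Lemma 5.3.** *Let $\kappa=1+|x|+|a|$. The function $\Delta$ is continuous, and*

$$
0\le\Delta(s,x,a,h)\le K\kappa^2,\qquad|\mu(s,x,h)|\le K(1+|x|).\tag{5.1}
$$

*If $s$ is regular and $\Sigma=C(s)x+D(s)a+\sigma(s)$, then, as $h\to0$ with $(s,x,a)$ fixed,*

$$
\Delta(s,x,a,h)\le K\kappa\big(|\mu(s,x,h)-a|+\beta(s+h,x,\Sigma,h)\big)+o(1).\tag{5.2}
$$

*Proof.* By (2.3) and Lemmas 3.2 and 5.2, $\Phi(w)$ is the minimum of $J(s,x;\cdot)$ over all admissible extensions of $w$. Hence $\Phi-\delta\|\cdot\|^2$ is convex on $\mathcal U[s,s+h]$. Moreover, $\Phi$ attains its minimum $V(s,x)$ at the restriction of $\bar u^{s,x}$. With $v=\bar u^{s,x}-a$ on $[s,s+h]$, this gives

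$$
\Delta\ge0,\qquad h\Delta+\delta\|v\|^2\le-\Phi'(a)v.\tag{5.3}
$$

Here

$$
\Phi'(a)v=\mathbb E\int_s^{s+h}\big[\langle f_x(r,X^a,a),\chi\rangle+\langle f_u(r,X^a,a),v\rangle\big]dr+\mathbb E\big\langle\nabla V(s+h,X^a(s+h)),\chi(s+h)\big\rangle,\tag{5.4}
$$

where

$$
d\chi=(A\chi+Bv)\,dr+(C\chi+Dv)\,dW,\qquad\chi(s)=0.
$$

The gradient in the last term of (5.4) differs from the deterministic vector $\nabla V(s+h,x)$ by at most $K\kappa\sqrt h$ in $L^2(\Omega)$. Thus (2.1) and (2.2) yield

$$
|\Phi'(a)v|\le K\kappa\sqrt h\,\|v\|.\tag{5.5}
$$

It follows that

$$
\|v\|+\sup_{r\in[s,s+h]}\|\chi(r)\|_2\le K\kappa\sqrt h.\tag{5.6}
$$

Indeed, the bound on $v$ is immediate if $U$ is bounded, and follows from (5.3) and (5.5) if $\delta>0$. The bound on $\chi$ then comes from (2.2).

Now (5.3), (5.5) and (5.6) bound $\Delta$. Taking $a=a_0$ in (5.6) bounds $\mu$. This proves (5.1).

Taylor's formula and (2.1) give $|\Phi(a_0)-V(s+h,x)|\le K(1+|x|^2)h$. By (5.1),

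$$
|V(s+h,x)-V(s,x)|\le K(1+|x|^2)h .
$$

So $V$ is continuous with quadratic growth, and $\Delta$ is continuous.

To prove (5.2), let $s$ be regular and put $w_h=W(s+h)-W(s)$. Then

$$
\|X^a(s+h)-x-\Sigma w_h\|_2=o(\sqrt h).
$$

Project $\nabla V(s+h,x+\Sigma w_h)$ orthogonally onto the affine functions of $w_h$. We obtain deterministic $p$ and $Z$, depending on $h$, such that $|p|+|Z|\le K\kappa$ and

$$
\big\|\nabla V(s+h,X^a(s+h))-p-Zw_h\big\|_2\le\sqrt h\,\beta(s+h,x,\Sigma,h)+o(\sqrt h).\tag{5.7}
$$

Write $\nu=\mu(s,x,h)-a$, so that $\mathbb E\int_s^{s+h}v\,dr=h\nu$. By (2.1), (5.6), the Cauchy–Schwarz inequality and regularity of $s$,

$$
\begin{aligned}
\mathbb E\int_s^{s+h}\big[\langle f_x,\chi\rangle+\langle f_u,v\rangle\big]dr&=h\langle f_u(s,x,a),\nu\rangle+o(h),\\
\langle p,\mathbb E\chi(s+h)\rangle&=h\langle p,B(s)\nu\rangle+o(h),\\
\mathbb E\langle Zw_h,\chi(s+h)\rangle&=\mathbb E\int_s^{s+h}\langle Z,C\chi+Dv\rangle\,dr+O(h^{3/2})=h\langle Z,D(s)\nu\rangle+o(h).
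\end{aligned}
$$

Each of these terms is bounded in modulus by $K\kappa h|\nu|+o(h)$. By (5.6), the remainder in (5.7) contributes at most $K\kappa h\beta+o(h)$ to (5.4). Inserting these bounds in (5.3) proves (5.2). ∎

The last lemma shows that a small loss along *some* sequence of scales is enough, even when that sequence depends on $(s,\omega)$.

**Lemma 5.4.** *On any basis, $J(t,x;u)\ge V(t,x)$ for all $u\in\mathcal U[t,T]$. If also $\mathbb E\int_t^T|u|^4ds<\infty$, then*

$$
J(t,x;u)-V(t,x)\le\mathbb E\int_t^T\liminf_{h\to0}\Delta(s,X(s),u(s),h)\,ds.\tag{5.8}
$$

*Proof.* Put $M(s)=V(s,X(s))+\int_t^sf(r,X,u)\,dr$. Suppose first that $u$ equals an $\mathcal F_s$-measurable variable $a$ on $[s,s+h]$. On that interval the state is affine in $(X(s),a)$, with coefficients depending only on the later increments of $W$. Hence

$$
\mathbb E_s[M(s+h)-M(s)]=h\,\Delta(s,X(s),a,h).\tag{5.9}
$$

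For a step control, apply (5.9) and (5.1) on successively finer partitions. This gives

$$
0\le\mathbb E_r[M(s)-M(r)]\le K\,\mathbb E_r\int_r^s(1+|X|^2+|u|^2)\,d\theta,\qquad t\le r\le s\le T.\tag{5.10}
$$

Step controls are dense in $\mathcal U[t,T]$, as one sees by projecting step approximations onto $U$. Convergence of controls in $L^2$ implies convergence of each $M(s)$ in $L^1$. So (5.10) holds for every control, and $J\ge V$ follows.

By (5.10), the additive set function

$$
(r,s]\times\Lambda\mapsto\mathbb E[\mathbf 1_\Lambda(M(s)-M(r))],\qquad\Lambda\in\mathcal F_r,
$$

is nonnegative and dominated by the finite measure $K(1+|X|^2+|u|^2)\,ds\,d\mathbb P$. It therefore extends to a measure with a predictable density $\rho\ge0$. In particular,

$$
\mathbb E_s[M(s+h)-M(s)]=\mathbb E_s\int_s^{s+h}\rho\,dr,\qquad J(t,x;u)-V(t,x)=\mathbb E\int_t^T\rho\,ds.\tag{5.11}
$$

Now assume the fourth moment bound. Fix $s$ with $u(s)\in L^2(\Omega)$, and put $\kappa=1+|X(s)|+|u(s)|$ and

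$$
\vartheta_\eta^2=\mathbb E_s\Big[\sup_{h\le\eta}\frac1h\int_s^{s+h}|u(r)-u(s)|^2dr\Big].
$$

On $[s,s+h]$, compare $u$ with the constant control $a=u(s)$ by Taylor's formula. The linear term is (5.4), with $v=u-a$ and with $\mathbb E_s$ in place of $\mathbb E$. It is estimated as in (5.5). By (2.2), the remainder is at most $K\mathbb E_s\int_s^{s+h}|v|^2dr$.

Together with (5.9) and (5.11), this yields, for $h\le\eta$,

$$
\Delta(s,X(s),u(s),h)\ge\mathbb E_s\Big[\inf_{h'\le\eta}\frac1{h'}\int_s^{s+h'}\rho\,dr\Big]-K(\kappa\vartheta_\eta+\vartheta_\eta^2).
$$

Almost surely this holds for all rational $h\le\eta$, and so for all $h\le\eta$ by continuity of $\Delta$.

Let $\eta\to0$ along a sequence. For almost every $s$, the first term on the right increases almost surely to $\rho(s)$, by Lebesgue's theorem and monotone convergence. For almost every $s$ we also have $\vartheta_\eta\to0$ almost surely. This follows from dominated convergence, because the maximal function of $|u|^2$ is square-integrable on $[t,T]\times\Omega$.

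Thus $\liminf_{h\to0}\Delta\ge\rho$ almost everywhere, and (5.11) gives (5.8). ∎

*Proof of Theorem 5.1.* Open-loop solvability is part of Lemma 5.2. By (5.1), property (3.2) holds at **every** point $(s,x)$, and (i) follows.

For (ii), Theorem 3.1 provides a strong solution. Let $X$ be any solution on any basis, and let $u$ be its outcome. By (i), the coefficients of (1.2) have linear growth. Localization and Gronwall's inequality give $\mathbb E\sup_{[t,T]}|X|^4<\infty$. Hence $u$ is admissible and (5.8) applies.

Put $\gamma=CX+Du+\sigma$. Take any $(s,\omega)$ such that $s$ is regular and the conclusion of Proposition 4.1 holds. Almost every point has these properties. For $\varepsilon>0$, consider the sets

$$
E_1=\{h:|\mu(s,X(s),h)-u(s)|<\varepsilon\},\qquad E_2=\{h:\beta(s+h,X(s),\gamma(s),h)\ge\varepsilon\}.
$$

By (3.2), $\overline{\operatorname{dens}}\,E_1>0$. By Proposition 4.1, $\overline{\operatorname{dens}}\,E_2=0$. So $E_1\setminus E_2$ contains arbitrarily small numbers. Using these in (5.2), we find

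$$
\liminf_{h\to0}\Delta(s,X(s),u(s),h)\le2K(1+|X(s)|+|u(s)|)\,\varepsilon .
$$

Since $\varepsilon$ is arbitrary, the integrand in (5.8) vanishes almost everywhere. Lemma 5.4 now proves (ii).

For (iii), two solutions on one basis are both optimal by (ii), which gives the first assertion. If $\delta>0$, the cost is strictly convex on that basis, so its minimizer is unique. Under the last condition in (iii), let two optimal controls have states $X$ and $X'$. Their midpoint costs at most

$$
V(t,x)-\frac\varepsilon4\,\mathbb E\int_t^T|X-X'|^2ds,
$$

so $X=X'$ by Lemma 5.4. ∎

We next specialize to LQ problems. Let $f(s,\cdot,\cdot)$ and $g$ be polynomials of degree at most two, with bounded deterministic Borel coefficients. No sign condition is imposed on the weights. Let $J^0$ be the cost obtained by setting $b=\sigma=0$ and keeping only the terms of degree two.

**Corollary 5.5.** *In this LQ setting, let (A1) hold. Suppose that for some $K_0,\delta\ge0$,*

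$$
J^0(t,x;u)\ge\delta\|u\|^2-K_0|x|^2\tag{5.12}
$$

*for all $(t,x)$ and all square-integrable $\mathbb R^m$-valued controls on the Wiener basis. If $U$ is bounded or $\delta>0$, the problem with constraint set $U$ has a closed-loop optimal strategy. If $\delta>0$, its closed-loop system has a pathwise unique strong solution from every initial pair.*

*Proof.* A nonnegative quadratic form is convex. Hence, for $\varepsilon>0$, the unconstrained homogeneous problem with cost $J^0+(\varepsilon-\delta)\|u\|^2$ satisfies (A1)–(A4) on the Wiener basis. Its value is at least $-K_0|x|^2$.

Apply Lemma 5.4 to that problem and let $\varepsilon\to0$. This shows that (5.12) holds on every basis. Since $J-J^0$ is affine in $(x,u)$, condition (A3) follows, and Theorem 5.1 applies. ∎

The uniform convexity condition $J^0(0,0;u)\ge\lambda\|u\|^2$ of [16], with $\lambda>0$, implies (5.12) with $\delta=\lambda/2$. To see this, extend controls by zero and apply Young's inequality to the cross term. Under that condition, therefore, every closed convex control constraint admits an optimal feedback with a pathwise unique strong solution.

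**Remark 5.6.** Some uniqueness hypothesis is needed in Theorem 5.1(iii), whichever optimal feedback is used. Let $dX=u\,ds$, $U=[-1,1]$, $f=(su-x)^2$ and $g=0$. For $t>0$ and $|c|\le1$, the only optimal state from $(t,ct)$ is $X(s)=cs$. Any weak closed-loop optimal strategy thus satisfies $\varphi(s,cs)=c$ for almost every $s$. All these rays then solve (1.2) from $(0,0)$.

We do not know whether a closed-loop optimal strategy always exists when (A4) is replaced by open-loop solvability. Under that weaker assumption we have proved only Theorem 3.1.

## 6 An Example

The following theorem shows that (A3) cannot be removed from Theorem 3.1 or Theorem 5.1. It is convenient to use the time interval $[-1,1]$, with a one-dimensional Brownian motion started at time $-1$. We identify $\mathbb R^2$ with $\mathbb C$.

**Theorem 6.1.** *Consider*

$$
dX=u_1\,ds+u_2\,dW,\qquad U=\{(u_1,u_2)\in\mathbb C^2:|u_1|\le2,\ |u_2|\le2\},\qquad g=0 .
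$$

*There is a running cost $f\ge0$, smooth and bounded together with all its derivatives, for which Problem (SC) has the following properties.*

*(i) It is open-loop solvable, and $V\equiv0$.*

*(ii) If $t<0$ and $|x|<|t|$, no open-loop optimal control for $(t,x)$ has the form $\varphi(s,X(s))$ with $\varphi$ Borel. This remains true if $\varphi$ may depend on $(t,x)$.*

The obstruction is of the type found by Tsirelson [18]. Its formulation through Brownian motion on the circle, and the device of cutting the path into blocks, come from Émery–Schachermayer [9]. Cox–Robinson [4] studied a planar equation of this type arising in control. The additional feature here is a bounded angular drift. If it may use the past, it can make the state adapted to $W$. If it may use only the time and the present state, it cannot.

*Proof.* Let $\Gamma$ be the union of the following closed sets of points $(s,x,u_1,u_2)$:

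$$
\begin{aligned}
\Gamma_1&=\{s\le0,\ x=su_1,\ u_2=0\},\qquad\Gamma_2=\{s\le0,\ |x|\ge|s|\},\qquad\Gamma_3=\{|x|\ge1\},\\
\Gamma_4&=\big\{\big(s,\ r^2z,\ (2r-\tfrac12+ir\theta)z,\ irz\big):\ s\ge0,\ r\in[0,1],\ |z|=1,\ \theta\in[-1,1]\big\}.
\end{aligned}
$$

A sum of bump functions with sufficiently small coefficients gives an $f\ge0$ with the required smoothness and with zero set $\Gamma$. The controls occurring in $\Gamma_4$ belong to $U$.

Suppose that $r>0$, $dr=ds$, and $z=e^{i\alpha}$ with $d\alpha=(dW+\theta\,ds)/r$. By Itô's formula, $X=r^2z$ satisfies

$$
dX=(2r-\tfrac12+ir\theta)z\,ds+irz\,dW.\tag{6.1}
$$

*Step 1: Every initial pair has a control of cost zero.*

If $t<0$, use $u=(x/t,0)$ up to time $0$ when $|x|\le|t|$, and use $u=0$ otherwise. This costs nothing, so we may assume $t\ge0$.

If $|x|\ge1$, use $u=0$. If $0<|x|<1$, follow (6.1) with $\theta=0$ and $r(s)=|x|^{1/2}+s-t$ until $r$ reaches $1$, and use $u=0$ afterwards.

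It remains to treat $x=0$. After a translation of time we may take $t=0$ and $r(s)=s$. Put $\tau_k=e^{-2\pi k}$ for $k\ge0$. Let $c_k\in[0,2\pi)$ be congruent modulo $2\pi$ to $\int_{\tau_{k+1}}^{\tau_k}s^{-1}dW(s)$. On $(\tau_{k+1},\tau_k]$, set

$$
\theta(s)=-\frac{c_{k+1}}{2\pi},\qquad\alpha(s)=c_{k+1}+\int_{\tau_{k+1}}^s\frac{dW(\tau)+\theta(\tau)\,d\tau}\tau .
$$

These processes are adapted, and $|\theta|\le1$. The drift over the block cancels $c_{k+1}$, so $\alpha(\tau_k)\equiv c_k$ modulo $2\pi$. Hence $X=s^2e^{i\alpha}$ is continuous on $(0,1]$, tends to $0$ as $s\to0$, and satisfies (6.1) with bounded controls. Its cost is zero, which proves (i).

*Step 2: The form of an optimal state.*

Let $t<0$ and $|x|<|t|$, and let $u$ be optimal. Then $(s,X,u)\in\Gamma$ almost everywhere. While $s<0$ and $|X(s)|<|s|$, only $\Gamma_1$ is available. This forces $X(s)=sx/t$ on $[t,0]$, and so $X(0)=0$.

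From time $0$ until $|X|$ reaches $1$, only $\Gamma_4$ is available. With $r=|X|^{1/2}$, Itô's formula gives $d(r^4)=4r^3ds$. Thus $r(s)=(s-\tau)^+$, where $\tau\ge0$ is the stopping time at which $X$ leaves the origin.

On $[0,\tau]$ we have $X=0$ and $u_2=0$, hence $u_1=0$ almost everywhere. But $\Gamma_4$ requires $|u_1|=1/2$ there. Therefore $\tau=0$ and $|X(s)|=s^2$ on $[0,1]$.

Put $z(s)=X(s)/s^2$ and $\theta(s)=\operatorname{Im}(\bar z(s)u_1(s))/s$. Then $|\theta|\le1$ almost everywhere, and (6.1) gives

$$
z(s)=z(s')\exp\Big(i\int_{s'}^s\frac{dW(\tau)+\theta(\tau)\,d\tau}\tau\Big),\qquad0<s'<s\le1.\tag{6.2}
$$

*Step 3: The control is not a feedback.*

Suppose that $u=\varphi(s,X)$. Then $\theta(s)=\psi(s,z(s))$ almost everywhere, for a Borel function $\psi$ with $|\psi|\le1$.

By Girsanov's theorem there is a measure $\mathbb Q\sim\mathbb P$, equal to $\mathbb P$ on $\mathcal F_0$, under which $W(s)-W(0)+\int_0^s\theta\,d\tau$ is a Brownian motion on $[0,1]$. The density $\Lambda_s=d\mathbb P/d\mathbb Q|_{\mathcal F_s}$ satisfies $\mathbb E^{\mathbb Q}\Lambda_s^2\le e^s$. By (6.2),

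$$
\mathbb E^{\mathbb Q}[z(s)^k\mid\mathcal F_{s'}]=z(s')^k\exp\Big(-\frac{k^2}2\Big(\frac1{s'}-\frac1s\Big)\Big),\qquad k\in\mathbb Z.\tag{6.3}
$$

Condition on $\mathcal F_0$ and let $s'\to0$. We see that, under $\mathbb Q$, the variable $z(s)$ is uniform on the circle and independent of $\mathcal F_0$.

Let $\bar\psi(s)$ be the mean of $\psi(s,\cdot)$ over the circle. By (6.3) and Parseval's identity, the $\mathbb Q$-covariance of $\psi(s',z(s'))$ and $\psi(s,z(s))$ has modulus at most $e^{-(1/s'-1/s)/2}$. For $0<\varepsilon<\eta\le1$, put

$$
R_\varepsilon=\int_\varepsilon^\eta\frac{\psi(s,z(s))-\bar\psi(s)}s\,ds .
$$

Using $1/(ss')\le1/s'^2$ for $s'\le s$, we get

$$
\mathbb E^{\mathbb Q}R_\varepsilon^2\le2\int_0^\eta\int_0^se^{-(1/s'-1/s)/2}\,\frac{ds'}{s'^2}\,ds=4\eta .
$$

By the Cauchy–Schwarz inequality, $\mathbb E|R_\varepsilon|\le2\sqrt{e\eta}$ under $\mathbb P$.

Let $\mathcal H_\varepsilon$ be generated by $\mathcal F_0$ and the increments of $W$ on $[\varepsilon,\eta]$. By (6.2),

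$$
z(\eta)=z(\varepsilon)H_\varepsilon e^{iR_\varepsilon},\qquad H_\varepsilon=\exp\Big(i\int_\varepsilon^\eta\frac{dW(s)+\bar\psi(s)\,ds}s\Big),
$$

and $H_\varepsilon$ is $\mathcal H_\varepsilon$-measurable. Under $\mathbb P$, the increments after $\varepsilon$ are independent of $\mathcal F_\varepsilon$. Together with Bayes' formula, this gives

$$
\mathbb E[z(\varepsilon)\mid\mathcal H_\varepsilon]=\mathbb E[z(\varepsilon)\mid\mathcal F_0]=\mathbb E^{\mathbb Q}[(\Lambda_\varepsilon-1)z(\varepsilon)\mid\mathcal F_0].
$$

Consequently,

$$
\mathbb E\,\big|\mathbb E[z(\eta)\mid\mathcal H_\varepsilon]\big|\le\sqrt{e^\varepsilon-1}+2\sqrt{e\eta}.
$$

On the Wiener basis, $\mathcal H_\varepsilon$ increases to $\mathcal F_\eta$ as $\varepsilon\downarrow0$. The left-hand side therefore tends to $\mathbb E|z(\eta)|=1$. For $\eta=1/16$ we obtain $1\le\sqrt e/2$, which is false. This proves (ii). ∎
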